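# Unsplittable Flows over Time with Bridge Capacities: A Tight Trade-off between Time and Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bridge capacity limits the total weight that is on an arc at any moment. The known approximation scheme for such networks treats traffic as arbitrarily divisible. We determine the price of keeping vehicles in one piece. Consider a directed network with positive transit times and waiting at vertices, and weighted vehicles with individual origins and destinations. For $0<\varepsilon\le1$, every fractional flow with time horizon $T$ can be rounded in polynomial time to one route per vehicle, with time horizon $(1+\varepsilon)T$ and no larger cost. The load of each arc grows by only $O(1/\sqrt\varepsilon)$ times the largest vehicle weight, independently of the network, the capacities, and the number of vehicles. The order $1/\sqrt\varepsilon$ is best possible. As a consequence, the minimum time horizon for indivisible vehicles can be approximated within a constant factor without any overload. The proof combines a system of delays that does not increase fractional loads with the recent solution of the Komlós problem.

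**Key words:** dynamic flow, bridge capacity, unsplittable flow, discrepancy, approximation algorithm

## 1 Introduction

Melkonian [14] proposed a model of flows over time in which a capacity bounds the amount of flow currently traveling along an arc. The motivating example is a bridge that can carry only a certain weight of cars and trucks. Dressler and Skutella [4] generalized this to *aggregate capacities*, which bound the inflow during a sliding time window. They gave an FPTAS that exceeds the time horizon and the capacities by a factor of $1+\varepsilon$.

The flows computed in this way are fractional: a truck may be spread over many paths and departure times. Dressler and Skutella observe that integrality restricts the set of solutions and makes the problem strongly NP-hard. This leaves open what a fractional solution says about actual vehicles. How much additional time and capacity do they need?

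We answer this question up to constant factors for vehicles with individual origins and destinations, provided that no window is longer than the transit time of its arc. This covers Melkonian's model, traditional flow rate capacities, and mixtures of the two, all with positive transit times.

*Related Work.* For static flows with a single source, Dinitz, Garg, and Goemans [3] make a flow unsplittable while adding at most the largest demand to each arc. With many commodities, no constant multiple of the largest demand suffices. The rounding theorem of Karp et al. [10] then gives an additive error proportional to the number of arcs on a path.

With unit weights, capacities, and transit times, our problem is store-and-forward packet routing. Leighton, Maggs, and Rao [12] prove that given paths with congestion $C$ and dilation $D$ can be scheduled in time $O(C+D)$; Rothvoß [15] gives a simpler proof. Srinivasan and Teo [16] obtain a constant-factor approximation when the paths must be chosen as well. Feige and Scheideler [5] study non-uniform lengths, where $O(C+D)$ fails in general. For lengths that depend only on the arc, their bound loses a doubly logarithmic factor. These results are based on the Lovász Local Lemma and give up at least a constant factor in time. Klinz and Woeginger [11] prove hardness results for integral flows on *dedicated arcs*, which are blocked while they are in use.

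Our main tool comes from discrepancy theory. Guo, Fang, and Lu recently proved the Komlós conjecture [7] and gave a polynomial-time algorithm [8]. Karingula and Lovett [9] give a short elementary proof of the existence statement.

*Our Contribution.* Our main result is Theorem 4 in Section 3. With a factor $1+\varepsilon$ more time, every fractional flow can be made unsplittable, at no extra cost, by adding the weight of $O(1/\sqrt\varepsilon)$ heaviest vehicles to each load. We are not aware of an earlier bound of this kind even for unit weights and unit transit times. The theorem yields an unsplittable counterpart of the FPTAS in [4], and a constant-factor approximation that obeys the capacities exactly. All results allow waiting at vertices, and running times refer to an explicit list of the vehicles.

Section 2 introduces the model and the tools, and shows that an overload of order $1/\sqrt\varepsilon$ is necessary. If vehicles may be barred from individual arcs, it is also NP-hard to do better when a feasible unsplittable flow exists.

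As in [12, 15], we delay vehicles on a hierarchy of time scales. Two ingredients are new. First, each arc distributes its share of the additional time over the scales around its own window length. This makes the rounding errors summable, however many different lengths occur. Second, the delays follow a sawtooth pattern with a random phase. All vehicles on an arc then have the same delay distribution, so that no error proportional to the capacity arises.

## 2 Unsplittable Flows in Bridge Networks

Let $G=(V,A)$ be a directed graph with $n$ vertices. Each arc $a$ has an integral transit time $\tau_a$, an integral window length $\ell_a$, a capacity $u_a>0$, and a cost $c_a\ge0$. Throughout the paper we assume
$$1\le\ell_a\le\tau_a\qquad\forall a\in A$$
and speak of a *bridge network*. Melkonian's model is the case $\ell_a=\tau_a$, while $\ell_a=1$ gives a traditional capacity. A *window* of $a$ is an interval $[t,t+\ell_a)$ with $t\in\mathbb Z$.

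There are $k$ *vehicles*. Vehicle $j$ has a weight $d_j>0$, an origin, a different destination, and a set $A_j\subseteq A$ of arcs that it may use. We write $\delta_a:=\max\{d_j:a\in A_j\}$ and discard arcs that no vehicle may use.

A *route* for $j$ is a simple path $a_1,\dots,a_q$ in $A_j$ from its origin to its destination, together with integral entry times satisfying $h_1\ge0$ and $h_{i+1}\ge h_i+\tau_{a_i}$. The route arrives at time $h_q+\tau_{a_q}$ and costs $d_j\sum_ic_{a_i}$.

A *fractional flow* $x$ assigns to each vehicle a probability distribution on finitely many routes. It is *unsplittable* if each vehicle has a single route. It has *time horizon* $T$ if all its routes arrive by time $T$. Its cost is the expected total cost, and its *load* on $a$ is
$$\operatorname{load}_a(x):=\max_{I\text{ window of }a}\ \sum_jd_j\Pr[\,j\text{ enters }a\text{ during }I\,].$$
Since entry times are integral, the load also bounds the weight entering during any real half-open interval of length at most $\ell_a$. The flow is *feasible* if $\operatorname{load}_a(x)\le u_a$ for all $a$. Up to a shift of the time horizon by one step, these are the 1-constant flows with weak flow conservation of [4], given by a path decomposition with one commodity per vehicle.

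> QUICKEST UNSPLITTABLE FLOW PROBLEM
>
> INPUT: A bridge network and a list of vehicles, with rational data.
>
> TASK: Find a feasible unsplittable flow with minimum time horizon.

In our constructions we may use real entry times. Rounding them down at the end preserves the inequalities $h_{i+1}\ge h_i+\tau_{a_i}$ and does not change the weight in any window.

### 2.1 Discretizations

Fractional flows can be computed with the condensed time-expanded networks of [4, 6]. We need a version with an additive error.

**Lemma 1.** *Let $T\in\mathbb Z_{>0}$, a budget $B$, and $0<\varepsilon\le1$ be given. In time polynomial in the input size and $1/\varepsilon$, one can either conclude that there is no feasible fractional flow with time horizon $T$ and cost at most $B$, or find a fractional flow with time horizon $(1+\varepsilon)T$, cost at most $B$, and loads at most $u_a+\delta_a$.*

*Proof.* Let $Z:=\lfloor\varepsilon T/2\rfloor$ and $\Delta:=\lfloor Z/(kn)\rfloor$. If $\Delta=0$, then $T=O(kn/\varepsilon)$, and the ordinary time-expanded linear program has polynomial size.

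Otherwise $T/\Delta=O(kn/\varepsilon)$. Round all transit times up to multiples of $\Delta$, and build the time-expanded network whose layers are the multiples of $\Delta$ up to $T+2Z$. We ask for one unit of flow per vehicle $j$, using holdover arcs and copies of $A_j$, with total cost at most $B$ and loads at most $u_a+\delta_a$. Only windows starting at a multiple of $\Delta$ need a constraint, so this is a linear program of polynomial size. A solution decomposes into polynomially many walks. Replacing cycles by waiting turns these into routes without increasing loads or cost.

It remains to show that the program is feasible if a feasible fractional flow with time horizon $T$ and cost at most $B$ exists. Delay that flow by a uniformly random element of $\{0,\dots,Z-1\}$. It stays feasible, and a vehicle now enters a given arc at a given time with probability at most $1/Z$. Next, replace each entry time $h_i$ by $\Delta\lceil h_i/\Delta\rceil+(i-1)\Delta$. The new times are compatible with the rounded transit times, and all routes arrive by time $T+Z+n\Delta\le T+2Z$. Each entry is postponed by less than $n\Delta$. Hence a window of $a$ gains weight at most $k\delta_an\Delta/Z\le\delta_a$. $\square$

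### 2.2 Vector Balancing

**Theorem 1 (Guo, Fang, and Lu [7, 8]).** *There is an absolute constant $\kappa$ such that any vectors $v_1,\dots,v_N\in\mathbb R^m$ with $\|v_i\|_2\le1$ admit signs $\chi_i\in\{-1,1\}$ with $\|\sum_i\chi_iv_i\|_\infty\le\kappa$. Such signs can be found deterministically with polynomially many arithmetic operations and comparisons.*

Our running times count the operations of this subroutine at unit cost. A version with polynomial bit complexity for rational input, due to Li, is reported in [8, Section 1.2]. All our other steps are polynomial in the bit model.

The next lemma is the bit-by-bit rounding of Lovász, Spencer, and Vesztergombi [13], applied to choices among several alternatives.

**Lemma 2.** *Consider finitely many probability distributions, each on finitely many vectors of Euclidean norm at most 1, where each vector has a cost. In polynomial time one can select one vector from each distribution such that their sum differs from the sum of the means by at most $2\kappa+2$ in every coordinate, and their total cost is at most the expected total cost.*

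*Proof.* Let $N$ be the total number of vectors and $p:=\lceil\log_2N\rceil$. Round all probabilities down to multiples of $2^{-p}$, and give the remainder of each distribution to its cheapest vector. This moves total probability at most 1. It changes each coordinate by at most 2 and does not increase the cost.

For $b=p,\dots,1$, suppose that all probabilities are multiples of $2^{-b}$. In each distribution, an even number of them are odd multiples. Pair up the corresponding vectors within each distribution, and apply Theorem 1 to the vectors $(v-v')/2$ of all pairs. For a pair with sign $\chi$, move probability $\chi2^{-b}$ from $v'$ to $v$. After negating all signs if necessary, this does not increase the cost. All probabilities become non-negative multiples of $2^{-(b-1)}$, and each coordinate changes by at most $2\kappa2^{-b}$. Summing over $b$ proves the claim. $\square$

From now on, a *power of two* may have a negative exponent. Let $U_s(t)$ denote the uniform probability measure on $[t,t+s)$, and define
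$$\psi(y):=\min\{y^{1/4},y^{3/4}\}=\sqrt y\cdot2^{-|\log_2y|/4}.$$
The following lemma rounds on a single time scale $s$. Its proof uses Haar-type coordinates, a familiar device for interval discrepancy (see, e.g., [1]).

**Lemma 3.** *Let $s$ be a power of two and $w_a>0$ for $a\in A$. An* option *consists of a vehicle $j$, a set $E\subseteq A_j$ with $\sum_{a\in E}w_a\le1$, times $t_a$ for $a\in E$, and a cost. It places the measure $d_jU_s(t_a)$ on each arc $a\in E$.*

*Given finitely many finite distributions on options, one can select one option from each in polynomial time such that the total cost is at most its expectation and the total mass in each window of each arc $a$ differs from its expectation by*
$$O\big(\delta_a\,w_a^{-1/2}\,\psi(\ell_a/s)\big).$$

*Proof.* Fix an arc $a$. Consider the dyadic intervals $Q=[ir,(i+1)r)$, where $i\in\mathbb Z$ and $r$ is a power of two with $\min\{1,s\}\le r\le\max\{\ell_a,s\}$. Let $\hat Q$ be the dyadic interval of length $2r$ containing $Q$. For a signed measure $\nu$, define a vector $\Phi_a\nu$ by
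$$(\Phi_a\nu)_Q:=\begin{cases}(s/r)^{1/4}\,\nu(Q)&\text{if }r\ge s,\\ (s/r)^{3/4}\,\big(\nu(Q)-\tfrac12\nu(\hat Q)\big)&\text{if }r<s.\end{cases}$$

Let $\nu=U_s(t)$. A length $r\ge s$ has at most two non-zero coordinates and contributes at most $\sqrt{s/r}$ to $\|\Phi_a\nu\|_2^2$. For $r<s$, a coordinate vanishes unless $t$ or $t+s$ lies in the interior of $\hat Q$. This leaves at most four intervals $Q$, each with $|\nu(Q)-\frac12\nu(\hat Q)|\le r/(2s)$. Together they contribute at most $\sqrt{r/s}$. Summing the two geometric series gives $\|\Phi_aU_s(t)\|_2\le3$.

Give each arc its own set of coordinates. Represent an option by the vector that equals $\frac{d_j\sqrt{w_a}}{3\delta_a}\Phi_aU_s(t_a)$ for $a\in E$ and is zero elsewhere. It has polynomially many non-zero entries and squared norm at most $\sum_{a\in E}w_a\le1$. Apply Lemma 2. The difference $\nu_a$ between the selected and the expected measure on $a$ satisfies
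$$\|\Phi_a\nu_a\|_\infty\le\beta:=3(2\kappa+2)\,\delta_a\,w_a^{-1/2}.$$

We claim that $|\nu_a(Q)|\le7\beta\psi(r/s)$ for all intervals $Q$ considered above. This is immediate for $r\ge s$. For $r<s$ it follows by downward induction, since
$$|\nu_a(Q)|\le\tfrac12\cdot7\beta(2r/s)^{3/4}+\beta(r/s)^{3/4}\le7\beta(r/s)^{3/4}.$$
A window $I$ is a disjoint union of dyadic intervals with lengths between 1 and $\ell_a$, at most two of each length. The function $\psi$ is increasing and satisfies $\psi(y/2)\le2^{-1/4}\psi(y)$. Therefore $|\nu_a(I)|\le90\beta\psi(\ell_a/s)$.

To keep the computation rational, round the scaling factor of each coordinate down to a power of two. This at most doubles $\beta$. $\square$

### 2.3 Limits of Rounding

Before constructing unsplittable flows, we show how much overload they may need.

**Theorem 2.** *There is a constant $\gamma>0$ such that the following holds for all sufficiently small $\varepsilon>0$.*

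*(i) There is an instance with $\ell=\tau$, unit weights, and $A_j=A$ for all $j$ that has a feasible fractional flow with some time horizon $T$, while every unsplittable flow with time horizon $(1+\varepsilon)T$ exceeds some capacity by at least $\gamma\varepsilon^{-1/2}$.*

*(ii) The same holds with $\gamma\varepsilon^{-1/4}$ if the vehicles may permute their destinations, that is, for integral transshipments of a single commodity.*

*Proof.* Let $m\ge2$ be even, $L:=8m$, and $M:=2mL$. There is a vehicle $j=(\alpha,z)$ for each direction $\alpha\in\{1,\dots,m\}$ and each $z\in\{1,\dots,M\}^m$, so $k=mM^m$. This vehicle *visits* the *sites* $(i,z+ie_\alpha)$ for $i=0,\dots,L-1$, where $e_\alpha$ is a unit vector. Each site is visited by at most one vehicle per direction. For every visited site $v$ we create two arcs $b_v^{+1}$ and $b_v^{-1}$ on new vertices, with transit time $2m$ and capacity $m/2$.

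We shall choose a sign $g(j,v)$ for each visit. For $\chi\in\{-1,1\}$, *lane* $\chi$ of vehicle $j$ runs through the arcs $b_v^{\chi g(j,v)}$ of its sites in order. We join consecutive arcs of the lane by a new *connector* with transit time 1. An arc with transit time $\alpha$ leads into the lane from a private origin of $j$, and an arc with transit time $m+1-\alpha$ leads to a private destination. All these additional arcs have capacity $k$. Every lane has length
$$T:=m+1+2mL+(L-1)=16m^2+9m<25m^2.$$
Sending half of every vehicle along each of its lanes is feasible.

*Choice of the signs.* Call a site *full* if $m$ vehicles visit it. All sites $(i,y)$ with $y\in\{L,\dots,M\}^m$ are full, so there are at least $LM^m(1-mL/M)=4k$ full sites. Choose the signs $g(j,v)$ independently and uniformly. For a fixed choice of lanes $(\chi_j)$, the sums
$$Y_v:=\sum_{j\text{ visits }v}\chi_jg(j,v)$$
at the full sites are independent, with $\mathbb EY_v^2=m$ and $\mathbb EY_v^4\le3m^2$. The Paley–Zygmund inequality gives $\Pr[|Y_v|>\sqrt m/2]\ge3/16$. Since $2^k(13/16)^{4k}<1$, we can fix $g$ such that every choice of lanes has a full site with $|Y_v|>\sqrt m/2$. One of the two arcs of this site is used by more than $m/2+\sqrt m/4$ vehicles.

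*Proof of (i).* A path from an origin to a destination contains $L-1$ connectors, each of which changes the position by a unit vector. Vehicle $(\alpha,z)$ must change its position by $(L-1)e_\alpha$. It can therefore use only connectors of direction $\alpha$, and so it follows one of its own lanes.

If the time horizon is at most $T+m$, no vehicle waits for more than $m$ time units in total. All entries at a site $(i,y)$ then occur between $i(2m+1)+1$ and $i(2m+1)+2m$, hence within one window. Some capacity is thus exceeded by more than $\sqrt m/4$. Take the largest even $m\le1/(25\varepsilon)$, which ensures $\varepsilon T\le m$.

*Proof of (ii).* Take the largest even $m$ with $25m^2\varepsilon\le1$. Then $\varepsilon T<1$, so all vehicles must arrive by time $T$. A path from an origin of direction $\alpha$ to a destination of direction $\alpha'$ has length $T+\alpha-\alpha'$, which forces $\alpha'\ge\alpha$. As destinations are permuted, equality holds for every vehicle.

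The $M^m$ vehicles of direction $\alpha$ must therefore advance by $(L-1)M^m$ in coordinate $\alpha$ in total. Each advances by at most $L-1$, so each uses only connectors of direction $\alpha$. The argument for (i) now applies. $\square$

Comparing with the best unsplittable flow instead of the best fractional one does not help an efficient algorithm.

**Theorem 3.** *There is a constant $\gamma>0$ for which the following is NP-hard. Given an instance with $\ell=\tau$, unit weights, and arbitrary sets $A_j$, together with $T$ and $1/\varepsilon$ in unary, distinguish between two cases: there is a feasible unsplittable flow with time horizon $T$, or every unsplittable flow with time horizon $(1+\varepsilon)T$ exceeds some capacity by at least $\gamma/\sqrt\varepsilon$.*

*Proof.* Let $X_1,\dots,X_m$ be $m=O(k)$ subsets of $\{1,\dots,k\}$. Charikar, Newman, and Nikolov [2] show that it is NP-hard to distinguish whether the discrepancy $\min_{\chi\in\{-1,1\}^k}\max_i|\sum_{j\in X_i}\chi_j|$ is zero or $\Omega(\sqrt k)$. We may assume that all sets have positive even size.

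Create disjoint arcs $b_i^{+1}$ and $b_i^{-1}$ with transit time 1 and capacity $|X_i|/2$. Lane $\chi$ of vehicle $j$ passes through the arcs $b_i^\chi$ with $j\in X_i$, in order of increasing $i$. Complete the lanes with new arcs of capacity 1 such that, without waiting, $b_i^\chi$ is entered at time $2i-1$ and the destination is reached at time $T:=2m+1$. Let $A_j$ consist of the two lanes of $j$, and let $\varepsilon:=1/(T+1)$. No vehicle can wait, so the minimum overload is half the discrepancy. $\square$

## 3 Rounding Scheme

Fix $0<\varepsilon\le1$ and a fractional flow $x$ with time horizon $T$. We delete all arcs that $x$ does not use, so that $\ell_a\le T$ for all $a$.

We first stretch time slightly and use the resulting slack to give each route a random delay. Then we remove the randomness, starting with the choice of the route and proceeding from coarse to fine time scales.

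Let $\eta$, $\lambda_a$, and $\Theta$ be the largest powers of two not exceeding $\varepsilon/13$, $\ell_a$, and $T$, respectively. Put
$$\sigma_a:=\eta\lambda_a\qquad\text{and}\qquad S:=\eta\Theta,$$
so that $\sigma_a\le S$. A *scale* is a power of two $s$ with $\min_a\sigma_a\le s<S$. There are at most $\log_2T$ scales. Arc $a$ is *active* at scale $s$ if $s\ge\sigma_a$. The part of its slack that $a$ devotes to scale $s$ is
$$\rho_a(s):=\sigma_a\,(3/4)^{|\log_2(s/\lambda_a)|}.$$
Note that $\sum_s\rho_a(s)\le7\sigma_a$, and that $\rho_a(s)\le s$ whenever $a$ is active.

Consider a route with arcs $a_1,\dots,a_q$ and entry times $h_1,\dots,h_q$, and abbreviate $\sigma_i:=\sigma_{a_i}$. For each scale $s$, choose a *phase* $p_{1,s}\in[0,s)$ and define the sawtooth sequence
$$p_{i+1,s}:=\big(p_{i,s}-\rho_{a_i}(s)\big)\bmod s.$$
The sequence *wraps* after $a_i$ if $p_{i,s}<\rho_{a_i}(s)$. An *$s$-block* is a maximal run of consecutive arcs that are active at scale $s$ and have no wrap between them. The values $\rho_a(s)$ of all arcs of a block except the last sum to less than $s$. Hence every $s$-block $E$ satisfies
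$$\sum_{a\in E}\rho_a(s)\le2s.\tag{1}$$

Now choose one bit for each block, and let $\xi_{i,s}\in\{0,1\}$ be the bit of the $s$-block containing $a_i$. Also choose *offsets* $r_i\in[0,\sigma_i]$. The new entry times are
$$\bar h_i:=(1+10\eta)h_i+2\sigma_i+\sum_{\sigma_i\le s<S}(p_{i,s}+s\,\xi_{i,s})+r_i.\tag{2}$$
At each wrap the vehicle has saved enough time to choose a new bit freely.

**Lemma 4.** *For every choice of phases, bits, and offsets, we have $\bar h_1\ge0$, $\bar h_{i+1}\ge\bar h_i+\tau_{a_i}$ for $i<q$, and $\bar h_q+\tau_{a_q}\le(1+\varepsilon)T$.*

*Proof.* For every power of two $s<S$, let $z_{i,s}:=p_{i,s}+s\xi_{i,s}$ if $s\ge\sigma_i$, and $z_{i,s}:=2s$ otherwise. Then $0\le z_{i,s}\le2s$. The powers of two below $\sigma_i$ sum to $\sigma_i$, so
$$\bar h_i=(1+10\eta)h_i+r_i+\sum_{s<S}z_{i,s}.$$
We bound $z_{i,s}-z_{i+1,s}$ in each case.

- If $s<\sigma_i$, it is at most $2s$. These terms sum to at most $2\sigma_i$.
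- If $\sigma_i\le s<\sigma_{i+1}$, it is at most 0.
- If both arcs are active and lie in the same block, it equals $\rho_{a_i}(s)$.
- If both arcs are active and lie in different blocks, then $p_{i+1,s}=p_{i,s}-\rho_{a_i}(s)+s$. The difference is at most $\rho_{a_i}(s)$, whatever the two bits are.

Together with $r_i-r_{i+1}\le\sigma_i$, this gives
$$\bar h_{i+1}-\bar h_i\ge(1+10\eta)\tau_{a_i}-(2+7+1)\sigma_i\ge\tau_{a_i},$$
because $\sigma_i\le\eta\ell_{a_i}\le\eta\tau_{a_i}$. Finally, $0\le r_i+\sum_sz_{i,s}\le3S\le3\eta T$. Thus $\bar h_1\ge0$, and the vehicle arrives by time $(1+13\eta)T$. $\square$

If the bits and offsets are independent and uniformly random, then $\sum_{\sigma_i\le s<S}s\xi_{i,s}+r_i$ is uniform on $[0,S)$. We next choose the phases at random so that the expected loads essentially do not increase.

**Lemma 5.** *For each route of $x$, one can compute in polynomial time a distribution on polynomially many phase vectors with the following property. Let each vehicle draw a route from $x$, phases from this distribution, and independent uniform bits and offsets. Then the expected weight entering $a$ during any window is at most $\operatorname{load}_a(x)+2\delta_a$.*

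*Proof.* First let the phases be independent, with $p_{1,s}$ uniform on $[0,s)$. For each fixed $i$, the values $p_{i,s}$ are then independent and uniform as well. Thus the distribution of $\bar h_i-(1+10\eta)h_i$ depends only on the arc $a_i$, and not on the vehicle or its route. Stretching time does not increase the largest weight in a half-open interval of length $\ell_a$. Neither does averaging over translates. Hence the expected weight in a window is at most $\operatorname{load}_a(x)$.

It remains to reduce the support. Let $N$ be the number of scales; we may assume $N\ge1$. Fix a route, let $\tilde p_{i,s}$ be $p_{i,s}$ rounded down to a multiple of $S/(kN)$, and put
$$P_i:=\sum_{\sigma_i\le s<S}p_{i,s},\qquad\tilde P_i:=\sum_{\sigma_i\le s<S}\tilde p_{i,s}.$$
Then $|P_i-\tilde P_i|\le S/k$, and each partial sum of $\tilde P_i$ takes at most $kN$ values.

For each scale $s$, the range of its phase splits into $O(nkN)$ intervals on which all $\tilde p_{i,s}$ are constant. Replace each interval by one of its points, carrying the probability of the interval. Now add the scales one at a time. In each step, form the product of the current distribution with that of the next phase. Then pass to a basic non-negative solution of the at most $nkN$ linear equations that prescribe, for each $i$, the distribution of the current partial sum of $\tilde P_i$. The support has size at most $nkN$ after each step. By induction, each partial sum has the same distribution as under independent uniform phases. In particular, all probabilities have polynomial encoding length.

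For any interval $I$, the function $t\mapsto U_S(t)(I)$ is Lipschitz with constant $1/S$. Under either distribution of the phases, replacing $P_i$ by $\tilde P_i$ therefore changes the probability of entering during $I$ by at most $1/k$. The two distributions give the same law to $\tilde P_i$. Hence the contribution of each of the $k$ vehicles changes by at most $2\delta_a/k$. $\square$

We can now prove the main theorem.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $x$ be a fractional flow with time horizon $T$ in a bridge network, and let $0<\varepsilon\le1$. Then there is an unsplittable flow $y$ with time horizon $(1+\varepsilon)T$, with cost at most that of $x$, and with*
$$\operatorname{load}_a(y)\le\operatorname{load}_a(x)+\frac{K\delta_a}{\sqrt\varepsilon}\qquad\forall a\in A.$$
*Each vehicle takes a path that it uses in $x$. For rational data and explicitly given $x$, the flow $y$ can be computed deterministically in polynomial time.*

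*Proof.* Start with the random experiment of Lemma 5. By Lemma 4, every outcome respects the transit times and the time horizon. We fix the random choices in three steps and track the expected weight in each window.

*Step 1: routes and phases.* A route with a phase vector places a measure $d_jU_S(t_a)$ on each of its arcs. It is an option in the sense of Lemma 3 for $s=S$ and $w_a:=\ell_a/T$, since $\sum\ell_a\le\sum\tau_a\le T$ along the route. Use that lemma to select one option per vehicle. As $\psi(y)\le\sqrt y$, the expected weight in a window of $a$ changes by
$$O\Big(\delta_a\sqrt{T/\ell_a}\,\sqrt{\ell_a/S}\Big)=O(\delta_a/\sqrt\eta).$$
The paths and blocks are now fixed. The cost is at most that of $x$ and does not change again.

*Step 2: bits.* Process the scales in decreasing order. When scale $s$ is reached, all bits of larger scales are fixed. By (2), the entry time of a vehicle on an active arc then has a distribution of the form
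$$U_{2s}(t)=\tfrac12U_s(t)+\tfrac12U_s(t+s).$$
The bit of an $s$-block selects either the first half on all its arcs or the second half on all of them. By (1), these are two options for the weights $w_a:=\rho_a(s)/(2s)$. Apply Lemma 3, with zero costs, to all $s$-blocks of all vehicles at once.

Inactive arcs are unaffected. For an active arc $a$, put $m:=|\log_2(s/\lambda_a)|$. Since $\ell_a<2\lambda_a$,
$$w_a^{-1/2}\,\psi(\ell_a/s)\le\sqrt{\frac{2s}{\eta\lambda_a}}\Big(\frac43\Big)^{m/2}\cdot2\sqrt{\frac{\lambda_a}{s}}\;2^{-m/4}=\sqrt{\frac8\eta}\,\Big(\frac89\Big)^{m/4}.$$
Each value of $m$ occurs for at most two scales. The changes in a window of $a$ therefore sum to $O(\delta_a/\sqrt\eta)$ over all scales.

*Step 3: offsets.* These can be chosen separately for each arc $a$. Each vehicle $j$ using $a$ now has an entry distribution $U_{\sigma_a}(t_j)$. Number these vehicles so that $t_1\le t_2\le\cdots$, and let $W_j:=d_1+\dots+d_j$ and $W_0:=0$. Let $F(\theta)$ be the expected weight entering $a$ before time $\theta$. This function is continuous and non-decreasing, and
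$$F(t_j)\le W_{j-1}<W_j\le F(t_j+\sigma_a).$$
We can thus choose the offset of $j$ so that it enters at the first time $\theta$ with $F(\theta)=W_j$. For every $\theta$, the weight that actually enters before $\theta$ then lies between $F(\theta)-\delta_a$ and $F(\theta)$. The weight in a window changes by at most $\delta_a$.

Finally, round all entry times down. Since $\eta>\varepsilon/26$, the errors from Lemma 5 and the three steps add up to $O(\delta_a/\sqrt\varepsilon)$. $\square$

By Theorem 2(i), the dependence on $\varepsilon$ is optimal. Applying Lemma 1 and Theorem 4 in turn, each with $\varepsilon/3$, gives the unsplittable counterpart of the FPTAS in [4].

**Corollary 1.** *Let a bridge network, a list of vehicles, $T\in\mathbb Z_{>0}$, a budget $B$, and $0<\varepsilon\le1$ be given. In time polynomial in the input size and $1/\varepsilon$, one can either conclude that there is no feasible fractional flow with time horizon $T$ and cost at most $B$, or find an unsplittable flow with time horizon $(1+\varepsilon)T$, cost at most $B$, and loads at most $u_a+O(\delta_a/\sqrt\varepsilon)$.*

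A constant factor in time removes the overload altogether.

**Corollary 2.** *Suppose that $\delta_a\le u_a$ for all arcs of a bridge network. For every feasible fractional flow with time horizon $T$, there is a feasible unsplittable flow with time horizon $O(T)$ and no larger cost. Moreover, the QUICKEST UNSPLITTABLE FLOW PROBLEM has a polynomial-time constant-factor approximation algorithm, with no assumption on the weights.*

*Proof.* Theorem 4 with $\varepsilon=1$ gives an unsplittable flow with time horizon $2T$ and loads at most $Nu_a/2$, for an absolute integer constant $N$. On arc $a$, cut time into frames $[m\ell_a/2,(m+1)\ell_a/2)$. Partition the vehicles entering during a frame into groups of weight at most $u_a$, merging groups as long as possible. Any two remaining groups together weigh more than $u_a$, so there are at most $N$ groups.

Let group $g\in\{0,\dots,N-1\}$ of frame $m$ enter at time $(N(m+1)+g)\ell_a$. Different groups enter at different multiples of $\ell_a$, so the capacity is obeyed. An old entry time $h$ becomes a time $h'$ with
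$$2Nh<h'\le2Nh+(2N-1)\ell_a.$$
Hence $h'+\tau_a\le2N(h+\tau_a)$. The vehicle is therefore in time for its next arc, and the new flow has time horizon $4NT$.

For the algorithm, remove from each $A_j$ the arcs with $u_a<d_j$. This does not affect feasible unsplittable flows. If the instance is feasible, sending the vehicles one after another takes time at most $k\sum_a\tau_a$. Run a binary search with Corollary 1, using $\varepsilon=1$ and zero costs. It finds a value $T$ for which a flow is returned, while either $T=1$ or $T-1$ is reported infeasible. This $T$ is at most the optimum, and the construction above applies to the returned flow. $\square$

For $\ell=\tau$, each group in this proof leaves its arc before the next one enters. The approximation guarantee thus also holds for dedicated arcs [11] with positive transit times.

## 4 Conclusion

In bridge networks with waiting at vertices, indivisible vehicles can follow any fractional multi-commodity flow with a factor $1+\varepsilon$ more time and $O(1/\sqrt\varepsilon)$ times the largest vehicle weight in additional load. This trade-off is tight up to a constant factor.

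For a single commodity the right order remains open. With integral demands and only one source or only one sink, Theorem 4 applies by taking one vehicle per unit of demand. With many sources and sinks, Theorem 2(ii) gives the lower bound $\Omega(\varepsilon^{-1/4})$. Our proof also does not cover strict flow conservation or windows that are longer than the transit times.
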